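# Benign Landscapes for Factored Low-Rank Matrix Recovery with Arbitrary Search Rank and Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank matrices are usually fitted in the factored form $UV^T$, with a search rank $r$ above the unknown true rank $r_*$. The standard guarantees against spurious local minima require restricted isometry at the search rank, so their sample size grows with $r$, and they do not cover gross outliers. We remove both limitations by combining weight decay with a loss of linear growth. For the square-root loss, restricted isometry of order $O(r_*)$ with any fixed constant below $1/2$ suffices for all $r\ge r_*$ at once. Every second-order point recovers the target exactly from noiseless data, and at the minimax rate under Gaussian measurements and noise. A Huber-type version tolerates a constant fraction of adversarial outliers, again at every search rank. For the $l_1$ loss with Gaussian measurements, we find the largest fraction of corrupted responses, at fixed locations, for which weight decay can remove all spurious local minima. It is $1/\big(2+\sqrt{r_*/(r-r_*+1)}\big)$.

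## 1 Introduction

Recovering a low-rank matrix from linear measurements is a basic problem in high-dimensional learning. Nuclear norm penalization solves it with $O(r_*(d_1+d_2))$ random measurements when the target is $d_1\times d_2$ of rank $r_*$ (Recht et al., 2010; Candès and Plan, 2011). In large problems one optimizes instead over two factors with $r$ columns each (Burer and Monteiro, 2003), and the nuclear norm becomes weight decay. This amounts to training a two-layer linear network of width $r$.

The factored problem is nonconvex. We call its landscape *benign* if every point satisfying the second-order necessary conditions recovers the target. Since $r_*$ is unknown, one would like to choose $r$ generously and still have a benign landscape at the sample size of the convex method. We ask whether this is possible under the following requirements:

1. *The search rank is any integer $r\ge r_*$.*
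2. *The assumptions on the measurements, and the tuning, do not depend on $r$.*
3. *The guarantee covers all second-order points, so no special initialization is needed.*
4. *A constant fraction of the responses may be arbitrarily corrupted.*

Most earlier work concerns the squared loss under the restricted isometry property (RIP). Bhojanapalli et al. (2016) and Ge et al. (2017) gave early landscape theorems. Zhang (2021) showed that RIP of order $r+r_*$ with constant below $1/(1+\sqrt{r_*/r})$ suffices, and that $1/2$ is sharp when $r=r_*$. McRae (2024) included weight decay and raised the question of search ranks that are too large for RIP to hold but too small for the problem to be effectively convex. McRae and Zhang (2026) obtained sharp constants with weight decay, and showed that increasing $r$ can make the landscape worse. For semidefinite and rank-one measurements, McRae (2025, 2026) proved landscape results that dispense with RIP. Gradient descent from a very small initialization tolerates a large $r$ (Stöger and Soltanolkotabi, 2021), but that result concerns one family of trajectories.

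Less is known in the presence of outliers. Li et al. (2020) and Charisopoulos et al. (2021) proved local convergence for the $l_1$ loss, and Ma and Fattahi (2023a) analyzed small initialization. Global landscape results for this loss exist for special rank-one factorization problems (Fattahi and Sojoudi, 2020; Josz and Lai, 2022). In overparametrized robust sensing, the true solutions need not even be local minima (Ma and Fattahi, 2023b).

We meet requirements 1–3 by not squaring the residual norm, and all four by a Huber-type modification of that loss. We also prove a landscape theorem for convex losses with no smoothness, and show that it gives the exact trade-off between width and corruption for the $l_1$ loss. To our knowledge, these are the first landscape guarantees that hold at every search rank under RIP of order $O(r_*)$, and the first for matrix sensing with a constant fraction of gross outliers.

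Section 2 states the main theorems with examples. Section 3 determines the threshold for the $l_1$ loss. Section 4 discusses tuning and computation, and Section 5 concludes. The proofs are in the Appendix.

## 2 Solving the Factored Recovery Problem

We observe
$$y=\mathcal A(X_*)+\xi+o\in\mathbb R^m .$$
Here $\mathcal A$ is linear, $X_*\in\mathbb R^{d_1\times d_2}$ has rank at most $r_*$ with $r_*\ge1$, $\xi$ is noise, and $o$ is a sparse vector of outliers. Put $d=d_1+d_2$. We write $\|\cdot\|$ for the Euclidean norm of a vector, and $\|\cdot\|_F$, $\|\cdot\|_{op}$, $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. The letters $C$ and $c_0$ denote positive absolute constants.

Given a finite convex loss $f$ and $\tau>0$, the criterion is
$$F(U,V)=f(UV^T)+\frac\tau2\big(\|U\|_F^2+\|V\|_F^2\big),\qquad U\in\mathbb R^{d_1\times r},\ V\in\mathbb R^{d_2\times r}.\tag{1}$$
It satisfies $F(U,V)\ge f(UV^T)+\tau\|UV^T\|_*$, with equality when $U^TU=V^TV$.

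The operator $\mathcal A$ has the *$(k,\delta)$-RIP* if
$$(1-\delta)\|Z\|_F^2\le\|\mathcal A(Z)\|^2\le(1+\delta)\|Z\|_F^2\quad\text{whenever }\operatorname{rank}Z\le k .$$
The loss $f$ is *$(K,b)$-Lipschitz* if $|f(X+Z)-f(X)|\le b\|Z\|_F$ for all $X$ and all $Z$ of rank at most $K$.

### 2.1 Second-order points

Our losses are not everywhere differentiable, so we use the parabolic form of the second-order condition (Ben-Tal and Zowe, 1982).

**Definition 2.1 (Second-order point).** The pair $(U,V)$ is a second-order point of $F$ if, for all $U_1,U_2,V_1,V_2$,
$$\liminf_{t\downarrow0}\ t^{-2}\big[F(U+tU_1+t^2U_2,\ V+tV_1+t^2V_2)-F(U,V)\big]\ge0 .$$

Every local minimizer is a second-order point. Where $F$ is twice differentiable, the definition says that the gradient vanishes and the Hessian is positive semidefinite.

By Lemma 1 in the Appendix, every second-order point has $U^TU=V^TV$. If $f$ is bounded below, $F$ also attains its minimum. In that case, once all second-order points are shown to satisfy $UV^T=X_*$, they are all global minimizers.

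We start with the square-root loss (Belloni et al., 2011). The first two theorems share the assumption
$$\mathcal A\text{ has the }(k,\delta)\text{-RIP},\qquad \gamma:=1-2\delta>0,\qquad k\ge 768\,r_*/\gamma^2,\qquad \tau=\sqrt{2/k}.\tag{2}$$
It does not involve $r$. The numerical constants are not optimized.

**Theorem 2.1.** *Assume (2) and $o=0$, and let $f(X)=\|\mathcal A(X)-y\|$. Suppose that $\|\mathcal A^*(\xi)\|_{op}\le\gamma\tau\|\xi\|/4$. Then for every $r\ge r_*$, every second-order point of (1) satisfies*
$$\|UV^T-X_*\|_F\le 16\,\gamma^{-1}\tau\sqrt{r_*}\,\|\xi\| .$$
*If $\xi=0$, or if $r\ge31r_*/\gamma^2$, then every second-order point is a global minimizer, and $UV^T$ minimizes $f+\tau\|\cdot\|_*$ over all matrices.*

To allow up to $\ell\ge1$ outliers, we add a penalized mean shift:
$$f_H(X)=\min_{z\in\mathbb R^m}\Big\{\|\mathcal A(X)-y-z\|+\frac{\|z\|_1}{2\sqrt\ell}\Big\}.\tag{3}$$
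The optimal $z$ soft-thresholds the residuals, and (3) is Huber's loss with a jointly fitted scale (Owen, 2007; She and Owen, 2011).

**Theorem 2.2.** *Assume (2), and suppose that*
$$\|\mathcal A(Z)_T\|\le\frac\gamma8\|Z\|_F\quad\text{whenever }\operatorname{rank}Z\le k\text{ and }|T|\le5\ell,\tag{4}$$
*where the subscript denotes restriction to the coordinates in $T$. Let $f=f_H$, let $\xi$ be arbitrary, and let $o$ have at most $\ell$ nonzero entries. Then for every $r\ge r_*$, every second-order point of (1) satisfies*
$$\|UV^T-X_*\|_F\le6\|\xi\|/\gamma .$$
*In particular, recovery is exact when $\xi=0$.*

The next theorem needs no smoothness. It uses the sharpness and Lipschitz conditions under which Charisopoulos et al. (2021) proved local convergence. The summand $f_2$ may be zero, or may collect the corrupted observations.

**Theorem 2.3.** *Let $f=f_1+f_2$, where $f_1$ is convex and $(K,b)$-Lipschitz, and $f_2$ is convex and $(K,c)$-Lipschitz. Suppose that*
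$$f_1(X)-f_1(X_*)\ge a\|X-X_*\|_F\quad\text{whenever }\operatorname{rank}(X-X_*)\le K,$$
*and that $K\ge r_*+(b+c)^2/\tau^2$. If $r\ge r_*$ and*
$$\tau\sqrt{r_*}<a-c,\qquad \tau\sqrt{r-r_*+1}>\sqrt{b^2-a^2}+c,\tag{5}$$
*then every second-order point of (1) satisfies $UV^T=X_*$.*

When $c=0$, some $\tau$ satisfies (5) as soon as $r\ge(b/a)^2r_*$.

The three proofs begin with the same observation. At a stationary point, each direction in use forces a singular value $\tau$ in a subgradient of the loss. A Lipschitz loss can supply only $O(\tau^{-2})$ such singular values, so $UV^T$ has bounded rank whatever $r$ is. Counting arguments of this kind are known for minimizers of convex programs (Foucart, 2023; McRae, 2024).

For smooth losses, a rank-deficient second-order point is globally optimal (Journée et al., 2010). That principle does not cover full-rank points, and it does not apply at kinks, where different subgradients can block different descent directions. We handle full-rank points through a quadratic surrogate and a thresholding inequality, and kinks by rearranging a suitably chosen subgradient. The benefit of shrinkage has a precedent in the analysis of iterative thresholding for smooth losses by Liu and Barber (2020).

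### 2.2 Concrete examples

**Example 2.1 (Gaussian measurements).** Let $\mathcal A$ have independent $N(0,1/m)$ entries, with $m\ge Cr_*d$. Take $k=\lfloor c_0m/d\rfloor$ with $c_0$ small. Then (2) holds with $\delta=1/4$, except with probability exponentially small in $m$ (Candès and Plan, 2011).

If $\xi$ is independent of $\mathcal A$, then $\|\mathcal A^*(\xi)\|_{op}\le2\sqrt{d/m}\,\|\xi\|$ with probability at least $1-e^{-d/6}$. Theorem 2.1 then gives, at every search rank,
$$\|UV^T-X_*\|_F^2\le C\,r_*d\,\|\xi\|^2/m .$$
For $\xi\sim N(0,\sigma^2I)$, this is the minimax order $\sigma^2r_*d$ (Candès and Plan, 2011).

For a fixed $T$, Chevet's inequality and Gaussian concentration give
$$\|\mathcal A(Z)_T\|\le m^{-1/2}\big(\sqrt{|T|}+\sqrt{2kd}+t\big)\|Z\|_F$$
for all $Z$ of rank at most $k$, with probability at least $1-e^{-t^2/2}$. Taking $t=\sqrt m/64$ and a union bound over $T$ yields (4) with $\ell=\lfloor c_0m\rfloor$. Thus Theorem 2.2 meets all four requirements with $m=O(r_*d)$. The locations and values of the outliers may both depend on $\mathcal A$.

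**Example 2.2 (Squared loss).** Under the same RIP assumption, the loss $\frac12\|\mathcal A(X)-y\|^2$ can fail for every weight decay $\tau\ge0$. McRae and Zhang (2026) exhibit this kind of failure, and the following instance is easy to check.

Fix $k$ and $\delta\in(0,1/2)$. Take $r\ge2k/\delta$, $d_1=d_2=r+1$, and an acute angle $\phi$ with $\sin^2\phi=\delta/2$. Put
$$J=r^{-1/2}\operatorname{diag}(1,\dots,1,0),\qquad Z=\operatorname{diag}(0,\dots,0,1).$$
Let $\mathcal A$ be the orthogonal projection whose kernel is spanned by $J\cos\phi-Z\sin\phi$. The $k$ largest squared singular values of this unit matrix sum to at most $\delta/2+k/r\le\delta$, so $\mathcal A$ has the $(k,\delta)$-RIP.

Set $h=\tau\sqrt r/\sin\phi$, choose $\sigma>h$, and let
$$X_*=\frac{\sigma\sqrt r\sin\phi+h}{\cos\phi}\,Z,\qquad y=\mathcal A(X_*),\qquad U=V=\sqrt\sigma\begin{bmatrix}I_r\\0\end{bmatrix}.$$
The gradient of the loss at $UV^T$ is $-\operatorname{diag}(\tau,\dots,\tau,h\cos\phi)$, so $(U,V)$ is stationary. Perturb $U$ and $V$ by matrices with upper blocks $A,B$ and last rows $u^T,v^T$. The second-order term of $F$ is at least
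$$\tfrac\tau2\|A-B\|_F^2+\tfrac\sigma2(\|u\|^2+\|v\|^2)-h|u^Tv|\ge0 .$$
Hence $(U,V)$ is a second-order point, although $UV^T$ is orthogonal to the rank-one target.

**Example 2.3 (Rank-one measurements).** Let $\mathcal A(X)_i=a_i^TXb_i$ for independent standard Gaussian vectors $a_i,b_i$, and let $f(X)=m^{-1}\|\mathcal A(X)-y\|_1$. Suppose that $\xi=0$ and that $o$ is supported on a fixed set $O$ of $\lfloor m/20\rfloor$ indices.

By Cai and Zhang (2015, Theorem 2.2), $n\ge Cr_*d$ such measurements satisfy
$$0.33\|Z\|_F\le n^{-1}\sum_i|a_i^TZb_i|\le1.01\|Z\|_F\quad\text{whenever }\operatorname{rank}Z\le27r_*,$$
with probability at least $1-e^{-c_0n}$. Apply this to the whole sample and to $O$. For such $Z$,
$$f(X_*+Z)-f(X_*)\ge m^{-1}\big(\|\mathcal A(Z)\|_1-2\|\mathcal A(Z)_O\|_1\big)\ge0.22\|Z\|_F .$$
Theorem 2.3 applies with $a=0.22$, $b=1.01$, $c=0$, $K=27r_*$ and $\tau=0.2/\sqrt{r_*}$. The landscape is therefore benign for every $r\ge26r_*$ once $m\ge Cr_*d$. The sample size has no logarithmic factor, and five percent of the responses are arbitrary.

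## 3 Loss Comparison

The $l_1$ loss is the usual choice in robust recovery. Unlike (3), it has kinks that the outliers can place at a wrong matrix, and width is needed to escape from them. The next theorem says how much.

Let $\mathcal A$ be as in Example 2.1, let $\xi=0$, and take
$$f(X)=\sqrt{\pi/(2m)}\,\|\mathcal A(X)-y\|_1 .$$
The outliers are supported on a fixed set $O$ of size $\alpha m$, with $\alpha<1/2$. Their values may depend on $\mathcal A$.

**Theorem 3.1.** *Let $\varepsilon\in(0,1)$ and $m\ge C\varepsilon^{-4}Kd$. With probability at least $1-4\exp(-c_0\varepsilon^4m)$, the following hold for all $r\ge r_*$ and $\tau\ge0$.*

*(a) Suppose that $K\tau^2\ge3$ and*
$$\tau\sqrt{r_*}\le1-2\alpha-\varepsilon\quad\text{and}\quad\tau\sqrt{r-r_*+1}\ge\alpha+\varepsilon .$$
*Then for every $X_*$ and $o$, all second-order points satisfy $UV^T=X_*$.*

*(b) Suppose that $K\ge2r+1$, $\min(d_1,d_2)>r$, and*
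$$\tau\sqrt{r_*}\ge1-2\alpha+\varepsilon\quad\text{or}\quad\tau\sqrt{r-r_*+1}\le\alpha-\varepsilon .$$
*Then for some $X_*$ of rank $r_*$ and some $o$, the criterion has a local minimizer with $UV^T\ne X_*$.*

The two parts meet at
$$\alpha_{\rm crit}=\frac1{2+\sqrt{r_*/(r-r_*+1)}} .$$
If $\alpha<\alpha_{\rm crit}$ and $\varepsilon$ is small, part (a) applies with $\tau=(1-2\alpha-\varepsilon)/\sqrt{r_*}$. It needs $O(r_*d)$ measurements, with a constant depending only on $\alpha$ and $\varepsilon$. If $\alpha>\alpha_{\rm crit}$ and $\varepsilon$ is small, every $\tau$ falls under part (b), however large the sample.

For $r=r_*=1$ the critical fraction is $1/3$, and it tends to $1/2$ as $r/r_*$ grows. Taking $\tau=0$ in part (b) shows that weight decay is necessary for every $\alpha>0$. For $r=r_*$ the critical fraction is only $1/(2+\sqrt{r_*})$, whereas the loss (3) tolerates a fraction that does not decay with the rank.

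## 4 Choice of the Regularization Parameter and Computation

In Example 2.1, $\tau$ is of order $\sqrt{d/m}$. This choice uses neither the noise level, the true rank, nor the search rank. The loss (3) needs only an upper bound on the number of outliers.

The square-root loss can be smoothed at a controlled cost. Replacing it by
$$\big(\|\mathcal A(X)-y\|^2+\eta^2\big)^{1/2},\qquad\eta>0,$$
amounts to appending a zero measurement whose noise equals $\eta$. The hypotheses of Theorem 2.1 are preserved, and its bound holds with $\|\xi\|$ replaced by $(\|\xi\|^2+\eta^2)^{1/2}$.

The smoothed criterion is real analytic and has bounded sublevel sets. Gradient descent with a sufficiently small constant step, started from almost any point of a given bounded set, therefore converges to a second-order point (Absil et al., 2005; Lee et al., 2019). The initialization need not be small. We do not prove a bound on the number of iterations.

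## 5 Conclusion

With weight decay and a loss of linear growth, factored matrix recovery attains the sample complexity of the convex method at every search rank. The guarantee is deterministic under RIP of order $O(r_*)$, covers all second-order points, and extends to a constant fraction of adversarial outliers. For the $l_1$ loss, the width needed at a given level of corruption is determined by matching upper and lower bounds.

## Appendix A. Proofs of Theorems 2.1–2.3

Throughout, $(U,V)$ is a second-order point, and
$$X=UV^T,\qquad q=\operatorname{rank}X,\qquad E=X-X_*,\qquad e=\|E\|_F .$$
Let $\mathcal W$ be the space of matrices whose columns lie in the sum of the column spaces of $X$ and $X_*$, and whose rows lie in the sum of their row spaces. It contains $E$, and its elements have rank at most $q+r_*$. Let $\Pi$ be the orthogonal projection onto $\mathcal W$.

**Lemma 1.** *Let $f$ be finite and convex, and let $\tau>0$.*

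*(i) There are a compact singular value decomposition $X=P\Sigma Q^T$ and a matrix $R\in\mathbb R^{r\times q}$ with orthonormal columns such that $U=P\Sigma^{1/2}R^T$ and $V=Q\Sigma^{1/2}R^T$.*

*(ii) Let $0\le s\le r-q$. Let $u_1,\dots,u_s$ and $v_1,\dots,v_s$ be orthonormal families with $P^Tu_j=0$ and $Q^Tv_j=0$. Then some $G\in\partial f(X)$ satisfies*
$$G=-\tau PQ^T+W,\qquad P^TW=0,\qquad WQ=0,\qquad -u_j^TGv_j\le\tau\quad(j\le s).$$

*(iii) If $f$ is $(K,b)$-Lipschitz and $K>b^2/\tau^2$, then $q\le b^2/\tau^2$.*

*Proof.* The function $f$ is locally Lipschitz, and its derivative at $X$ in the direction $Y$ is $\max_{G\in\partial f(X)}\langle G,Y\rangle$. Taking $U_1=V_1=0$ in Definition 2.1 gives
$$\max_{G\in\partial f(X)}\big\{\langle GV+\tau U,U_2\rangle+\langle G^TU+\tau V,V_2\rangle\big\}\ge0\quad\text{for all }U_2,V_2 .$$
Since $\partial f(X)$ is compact and convex, separation yields a subgradient with
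$$GV=-\tau U,\qquad G^TU=-\tau V.\tag{6}$$
Hence $\tau U^TU=-U^TGV=\tau V^TV$. Write this common Gram matrix $U^TU=V^TV$ as $R\Sigma R^T$, with $\Sigma$ positive and diagonal. Then (i) holds with $P=UR\Sigma^{-1/2}$ and $Q=VR\Sigma^{-1/2}$. Moreover, (6) is equivalent to $GQ=-\tau P$ and $G^TP=-\tau Q$, which is the decomposition in (ii).

For (ii), choose orthonormal $z_1,\dots,z_s\in\mathbb R^r$ with $R^Tz_j=0$. Given $\beta_1,\dots,\beta_s\ge0$, take
$$U_1=\sum_j\sqrt{\beta_j}\,u_jz_j^T,\qquad V_1=\sum_j\sqrt{\beta_j}\,v_jz_j^T .$$
The terms of order $t$ vanish in both the product and the penalty. The terms of order $t^2$ give
$$\max_{G\in\partial f(X)}\Big\{\langle GV+\tau U,U_2\rangle+\langle G^TU+\tau V,V_2\rangle+\sum_j\beta_j(u_j^TGv_j+\tau)\Big\}\ge0 .$$
The expression is affine in $G$ and linear in $(U_2,V_2,\beta)$, which ranges over a convex cone. By the minimax theorem, a single $G$ makes it nonnegative on the whole cone. This $G$ satisfies (6) and the inequalities in (ii).

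For (iii), let $j=\min(q,K)$, and let $Z=P_jQ_j^T$ be formed from the first $j$ columns of $P$ and $Q$. Then
$$\tau j=\langle G,-Z\rangle\le f(X-Z)-f(X)\le b\sqrt j .$$
Thus $j\le b^2/\tau^2<K$, which forces $j=q$. ∎

The next lemma passes to a quadratic surrogate and reads its optimality conditions as a thresholding equation, as in the analysis of iterative thresholding (She, 2012). The link between second-order points and singular value thresholding is due to Ha et al. (2020); see also McRae (2024). It gives a short route to the constant $1/2$ found for the squared loss by Zhang (2021) and McRae and Zhang (2026).

**Lemma 2.** *Let $r\ge r_*$, and let $\mathcal A$ have the $(2,1/2)$-RIP. Suppose that, for some vector $y'$ and constant $c'$, we have $f(Y)\le\|\mathcal A(Y)-y'\|+c'$ for all $Y$, with equality at $X$. Suppose also that $\rho=\|\mathcal A(X)-y'\|>0$. Put*
$$\lambda=\tau\rho,\qquad G=\mathcal A^*(\mathcal A(X)-y'),\qquad D=\|\Pi G-E\|_F .$$
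*Then*
$$e\le2D+\tfrac2{\sqrt3}\sqrt{r_*}\,\lambda,\qquad (q-r_*)\lambda^2\le D^2.\tag{7}$$
*If $q<r$, then also $-G/\lambda\in\partial\|X\|_*$.*

*Proof.* We have $x\le x^2/(2\rho)+\rho/2$, with equality at $x=\rho$. Definition 2.1 passes to any majorant that touches $F$ at $(U,V)$. Hence $(U,V)$ is a second-order point of
$$\tfrac12\|\mathcal A(UV^T)-y'\|^2+\tfrac\lambda2(\|U\|_F^2+\|V\|_F^2).$$
Lemma 1, applied to this smooth criterion, gives $G=-\lambda PQ^T+W$ with $P^TW=0$ and $WQ=0$. Write $\sigma_1\ge\dots\ge\sigma_q$ for the diagonal of $\Sigma$.

If $q<r$, Lemma 1(ii) with $s=1$ gives $\|W\|_{op}\le\lambda$, because the gradient is unique. This proves the last assertion.

If $q=r$, let $z$ be the last column of $R$, and let $u,v$ be unit vectors with $P^Tu=0$ and $Q^Tv=0$. Take $U_1=uz^T$, $V_1=vz^T$ and $U_2=V_2=0$. The matrix $Y=U_1V^T+UV_1^T$ has rank at most two, and $\|Y\|_F^2=2\sigma_r$. The second-order condition reads $\frac12\|\mathcal A(Y)\|^2+u^TGv+\lambda\ge0$. Therefore
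$$\|W\|_{op}\le\lambda+\tfrac32\sigma_r.\tag{8}$$
In either case, $X$ is obtained from $X-\frac23G$ by keeping $r$ leading singular values and soft-thresholding them at $\frac23\lambda$.

Let $H=\Pi G=-\lambda PQ^T+\Pi W$, and let $w_1\ge w_2\ge\cdots$ be the singular values of $\Pi W$. We still have $P^T\Pi W=0$ and $(\Pi W)Q=0$, and $w_1\le\|W\|_{op}$. For $t>0$, the singular values of $X-tH$ are, up to zeros,
$$\sigma_1+t\lambda,\ \dots,\ \sigma_q+t\lambda,\quad tw_1,\ tw_2,\ \dots\tag{9}$$
Since $E-tH=(X-tH)-X_*$, the Eckart–Young theorem bounds $\|E-tH\|_F^2$ below by the sum of squares of (9) with the $r_*$ largest entries deleted. This sum is nondecreasing in each entry. Taking $t=1$ gives the second inequality in (7).

Now take $t=4/3$ and let $M=\max(\lambda,w_1)$. By (8), or by $w_1\le\lambda$ when $q<r$, each of the first $q$ entries of (9) is at least $\frac23M$. Decrease these entries to $\frac23M$, and the others to $\frac23w_j$.

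If $q=r$, the deleted entries can be taken among the first $q$, and the remaining sum is $\frac49\big((q-r_*)M^2+\sum_jw_j^2\big)$. If $q<r$, then $M=\lambda$, and each deleted entry is at most $\frac23\lambda$. Since $\|H\|_F^2=q\lambda^2+\sum_jw_j^2$, both cases give
$$\|E-\tfrac43H\|_F^2\ge\tfrac49\big(\|H\|_F^2-r_*\lambda^2\big).$$
After expansion, this is $e^2\le4\|H-E\|_F^2+\frac43r_*\lambda^2$, which implies the first inequality in (7). ∎

*Proof of Theorem 2.1.* The loss is $(k,\sqrt{3/2})$-Lipschitz, so Lemma 1(iii) gives $q\le3k/4$. Thus $q+r_*\le k$, and RIP holds on all of $\mathcal W$. In particular,
$$\|\Pi\mathcal A^*\mathcal A(E)-E\|_F\le\delta e.\tag{10}$$

Put $\zeta=\|\mathcal A^*(\xi)\|_{op}$ and $\rho=\|\mathcal A(E)-\xi\|$. Then
$$\rho^2\ge\tfrac12e^2-2\sqrt k\,\zeta e+\|\xi\|^2\ge\|\xi\|^2-2k\zeta^2\ge\tfrac34\|\xi\|^2 .$$
If $\rho=0$, it follows that $\xi=0$, and then $E=0$ by RIP. Otherwise, apply Lemma 2 with $y'=y$. Since $\|\xi\|\le2\rho$, we have $\zeta\le\gamma\lambda/2$. By the second inequality in (7),
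$$\|\Pi\mathcal A^*(\xi)\|_F\le\sqrt{q+r_*}\,\zeta\le\tfrac\gamma2\big(\sqrt{2r_*}\,\lambda+D\big).$$
Together with (10), this gives $(1-\gamma/2)D\le\delta e+\frac\gamma2\sqrt{2r_*}\,\lambda$. Because $2\delta=1-\gamma\le(1-\gamma/2)^2$ and $\gamma\le1$,
$$2D\le(1-\gamma/2)e+2\sqrt{2r_*}\,\lambda.\tag{11}$$
Substitute (11) into (7) and use $2\sqrt2+2/\sqrt3<4$. We obtain
$$e\le8\gamma^{-1}\sqrt{r_*}\,\lambda\le8\gamma^{-1}\tau\sqrt{r_*}\big(\sqrt{3/2}\,e+\|\xi\|\big).\tag{12}$$
By (2), the coefficient of $e$ on the right is $8\gamma^{-1}\sqrt{3r_*/k}\le1/2$. This proves the error bound.

If $\xi=0$, all second-order points have product $X_*$ and are therefore global minimizers. This holds for arbitrarily large $r$, so $X_*$ also minimizes $f+\tau\|\cdot\|_*$.

If $\xi\ne0$, then (11) and (12) give $D\le(4+\sqrt2)\gamma^{-1}\sqrt{r_*}\,\lambda$. Hence $q<31r_*/\gamma^2$ by (7). For $r\ge31r_*/\gamma^2$, Lemma 2 yields
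$$-\nabla f(X)=-G/\rho\in\tau\,\partial\|X\|_* .$$
So $X$ minimizes $f+\tau\|\cdot\|_*$, and by Lemma 1(i), $(U,V)$ minimizes $F$. ∎

*Proof of Theorem 2.2.* The loss (3) is convex and is a 1-Lipschitz function of the residual vector. As before, $q+r_*\le k$ and (10) holds.

Let $z$ attain the minimum in (3) at $X$, and put
$$v=\mathcal A(X)-y-z,\qquad\rho=\|v\|,\qquad\theta=1/(2\sqrt\ell).$$
By optimality of $z$, there is a vector $w$ with
$$v=\rho w,\qquad\|w\|\le1,\qquad\|w\|_\infty\le\theta,\qquad w_i=\theta\operatorname{sgn}(z_i)\text{ when }z_i\ne0 .$$
Thus $z$ has at most $\theta^{-2}=4\ell$ nonzero entries. The set $T=\operatorname{supp}z\cup\operatorname{supp}o$ has size at most $5\ell$, and $v=\mathcal A(E)-\xi$ outside $T$.

If $\rho=0$, then RIP and (4) give
$$\|\xi\|^2\ge\|\mathcal A(E)_{T^c}\|^2\ge\big(\tfrac12-\tfrac1{64}\big)e^2,$$
and the claim follows.

Suppose that $\rho>0$. Since $v_iz_i\ge0$, we have $|v_i|\le|v_i+z_i|$. Outside the support of $o$, the latter equals $|(\mathcal A(E)-\xi)_i|$. On that support, $|v_i|\le\theta\rho$. Hence $\rho^2\le\|\mathcal A(E)-\xi\|^2+\rho^2/4$, and so
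$$\rho\le\sqrt2\,e+\tfrac2{\sqrt3}\|\xi\|.\tag{13}$$

Apply Lemma 2 with $y'=y+z$ and $c'=\theta\|z\|_1$. Here $G=\mathcal A^*(v)$, and
$$v=\mathcal A(E)+(v-\mathcal A(E))_T-\xi_{T^c}.$$
From (10), (4) and RIP,
$$D\le\delta e+\tfrac\gamma8\big(\rho+\tfrac\gamma8e\big)+\sqrt{3/2}\,\|\xi\| .$$
Also, $\frac2{\sqrt3}\sqrt{r_*}\,\tau\le\gamma/16$ by (2). Therefore (7) and (13) give
$$e\le(1-\gamma)e+\tfrac{5\gamma}{16}\rho+\tfrac\gamma{32}e+\sqrt6\,\|\xi\|\le(1-\gamma/2)e+3\|\xi\| .$$
Rearranging proves the theorem. ∎

*Proof of Theorem 2.3.* By Lemma 1(iii), $q+r_*\le K$. Suppose that $E\ne0$, and write $\hat E=E/e$. Take a compact singular value decomposition
$$(I-PP^T)X_*(I-QQ^T)=\sum_{j=1}^nx_ju_jv_j^T,\qquad x_1\ge\dots\ge x_n>0,$$
where $n=0$ is allowed. Each $u_jv_j^T$ lies in $\mathcal W$. Let $s=\min(r-q,n)$, and take $G$ from Lemma 1(ii) for the first $s$ pairs. Put $g_j=-u_j^TGv_j$ for $j\le n$, so that $g_j\le\tau$ for $j\le s$.

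Write $G=G_1+G_2$ with $G_i\in\partial f_i(X)$. The hypotheses give
$$\|\Pi G_1\|_F\le b,\qquad\|\Pi G_2\|_F\le c,\qquad\langle G_1,E\rangle\ge f_1(X)-f_1(X_*)\ge ae .$$
Thus the component of $\Pi G$ along $\hat E$ is at least $a-c>0$. Its orthogonal component has norm at most $\nu:=\sqrt{b^2-a^2}+c$.

Define
$$H=-\tau PQ^T-\sum_{j=1}^ng_ju_jv_j^T .$$
This is the orthogonal projection of $\Pi G$ onto the span of $PQ^T$ and the $u_jv_j^T$, so $\|H\|_F\le\|\Pi G\|_F$. Moreover,
$$\langle H,E\rangle=-\tau\langle PQ^T,E\rangle+\sum_jg_jx_j=\langle G,E\rangle .$$
Consequently,
$$\langle H,\hat E\rangle\ge a-c,\qquad\|H\|_F^2-\langle H,\hat E\rangle^2\le\nu^2.\tag{14}$$

We now modify the coefficients of $H$. Whenever $g_i<\tau<g_j$ for some $i\le s<j$, increase $g_i$ and decrease $g_j$ by $\min(\tau-g_i,\,g_j-\tau)$. This does not decrease $\sum g_jx_j$, because $x_i\ge x_j$, and it does not increase $\sum g_j^2$. So (14) is preserved. Each step makes at least one more coefficient equal to $\tau$, and the process ends in one of two cases.

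(i) All $g_j\le\tau$. The matrix $PQ^T+\sum_ju_jv_j^T$ has operator norm at most one, so
$$\langle H,E\rangle\le-\tau\|X\|_*+\tau\Big\langle PQ^T+\sum_ju_jv_j^T,\ X_*\Big\rangle\le\tau\big(\|X_*\|_*-\|X\|_*\big).$$
If $X_*=P_*\Sigma_*Q_*^T$ is a compact singular value decomposition, then
$$\|X_*\|_*-\|X\|_*\le\langle P_*Q_*^T,X_*-X\rangle\le\sqrt{r_*}\,e .$$
With (14), this gives $a-c\le\tau\sqrt{r_*}$, contradicting (5).

(ii) Some $g_j>\tau$ with $j>s$, and $g_1=\dots=g_s=\tau$. Then $s<n$, so $s=r-q$. For every $t>0$, the matrix $X-tH$ has at least $q+s+1=r+1$ singular values of size at least $t\tau$. By the Eckart–Young theorem,
$$\|E/t-H\|_F^2\ge(r+1-r_*)\tau^2 .$$
Choose $1/t=\langle H,\hat E\rangle/e>0$. The left side then equals $\|H\|_F^2-\langle H,\hat E\rangle^2$, which is at most $\nu^2$. This also contradicts (5).

Hence $E=0$. ∎

## Appendix B. Proof of Theorem 3.1

We use Lemma 2.1 of Plan and Vershynin (2014). Let $S$ be a subset of the unit sphere, let $g,g_1,\dots,g_n$ be independent standard Gaussian vectors, and put $w(S)=\mathbb E\sup_{x\in S}|\langle g,x\rangle|$. With probability at least $1-2e^{-nu^2/2}$,
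$$\sup_{x\in S}\Big|\frac1n\sum_{i=1}^n|\langle g_i,x\rangle|-\sqrt{2/\pi}\Big|\le\frac{4w(S)}{\sqrt n}+u .$$

For the unit matrices of rank at most $K$, $w(S)\le\sqrt{2Kd}$. Put $\delta=\varepsilon^2/16$. Apply the lemma to the index sets $I=O$ and $I=O^c$, when nonempty, with $u=\frac\delta4\sqrt{m/|I|}$. With the stated probability, both sets satisfy
$$\Big|\sqrt{\pi/(2m)}\,\|\mathcal A(Z)_I\|_1-\frac{|I|}m\|Z\|_F\Big|\le\delta\|Z\|_F\quad\text{whenever }\operatorname{rank}Z\le K.\tag{15}$$
We work on this event. Let $f_1$ and $f_2$ be the parts of the loss indexed by $O^c$ and $O$.

*Part (a).* By (15), the sharpness and Lipschitz hypotheses of Theorem 2.3 hold with
$$a=1-\alpha-\delta,\qquad b=1-\alpha+\delta,\qquad c=\alpha+\delta .$$
We have $a-c>1-2\alpha-\varepsilon$ and $\sqrt{b^2-a^2}+c\le2\sqrt\delta+\alpha+\delta<\alpha+\varepsilon$, so (5) holds. Since $r_*<\tau^{-2}$ and $b+c\le9/8$, we also have $r_*+(b+c)^2/\tau^2\le3/\tau^2\le K$. Theorem 2.3 gives the claim.

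*Part (b), first case.* Suppose that $\tau\sqrt{r_*}\ge1-2\alpha+\varepsilon$. Let $X_*$ have $r_*$ singular values equal to one, and choose the outliers so that $y_O=0$. By (15),
$$F(0,0)\le(1-\alpha+\delta)\sqrt{r_*},$$
while every factorization of $X_*$ has value at least $(\alpha-\delta)\sqrt{r_*}+\tau r_*$. The latter is larger because $\varepsilon>2\delta$. A global minimizer exists since $\tau>0$, and its product is not $X_*$.

*Part (b), second case.* Put $n=r-r_*+1$. Suppose that $\tau\sqrt n\le\alpha-\varepsilon$ and that the first case does not apply. Then $\alpha\ge\varepsilon$, and so $\tau\sqrt{r_*}<1-\alpha$.

Let $x=\tau/(1-\alpha)$. Choose $0<\sigma\le\varepsilon/(4\sqrt n)$ so small that $(r_*-1)x^2+n\sigma^2+z^2=1$ has a solution $z>0$. Padding with zeros as needed, define
$$X_*=\operatorname{diag}(\underbrace{1+x,\dots,1+x}_{r_*-1},\underbrace{0,\dots,0}_{n},z),\qquad X_0=\operatorname{diag}(\underbrace{1,\dots,1}_{r_*-1},\underbrace{\sigma,\dots,\sigma}_{n},0).$$
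These matrices have ranks $r_*$ and $r$, and $E=X_0-X_*$ has unit Frobenius norm. Choose the outliers so that $y_O=\mathcal A(X_0)_O$.

Let $X_0+\Delta$ have rank at most $r$. Every matrix in the span of $E$ and $\Delta$ has rank at most $2r+1\le K$. By (15),
$$f_2(X_0+\Delta)-f_2(X_0)\ge(\alpha-\delta)\|\Delta\|_F.\tag{16}$$

Take $G_1\in\partial f_1(X_0)$, and let $\tilde G_1$ be its projection onto that span. By (15), $\|\tilde G_1\|_F\le1-\alpha+\delta$ and $\langle\tilde G_1,E\rangle\ge1-\alpha-\delta$. Hence $\|\tilde G_1-(1-\alpha)E\|_F^2\le5\delta$, and
$$f_1(X_0+\Delta)-f_1(X_0)\ge(1-\alpha)\langle E,\Delta\rangle-\sqrt{5\delta}\,\|\Delta\|_F.\tag{17}$$

Convexity of the nuclear norm gives
$$\tau\|X_0+\Delta\|_*-\tau\|X_0\|_*\ge\tau\sum_{i\le r}\Delta_{ii}.\tag{18}$$

Add (16)–(18). The coefficients of the first $r_*-1$ diagonal entries of $\Delta$ cancel, by the choice of $x$. The next $n$ coefficients lie between $0$ and $\tau+\sigma$. Thus $f+\tau\|\cdot\|_*$ increases by at least
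$$\big(\alpha-\delta-\sqrt{5\delta}-\sqrt n(\tau+\sigma)\big)\|\Delta\|_F-|\Delta_{r+1,r+1}|\ \ge\ \frac\varepsilon8\|\Delta\|_F-|\Delta_{r+1,r+1}| .$$

If $\|\Delta\|_F\le\sigma/2$, the leading $r\times r$ block of $X_0+\Delta$ has smallest singular value at least $\sigma/2$. Its Schur complement vanishes, because the rank is at most $r$. It follows that
$$|\Delta_{r+1,r+1}|\le2\|\Delta\|_F^2/\sigma .$$
The increase is therefore positive for all sufficiently small $\Delta\ne0$. So $X_0$ is a strict local minimizer of $f+\tau\|\cdot\|_*$ among matrices of rank at most $r$. Any factorization $X_0=UV^T$ with $U^TU=V^TV$ is then a local minimizer of $F$, and $X_0\ne X_*$. ∎

## References

Absil, P.-A., Mahony, R., Andrews, B., 2005. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16.

Belloni, A., Chernozhukov, V., Wang, L., 2011. Square-root lasso: pivotal recovery of sparse signals via conic programming. *Biometrika* 98.

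Ben-Tal, A., Zowe, J., 1982. Necessary and sufficient optimality conditions for a class of nonsmooth minimization problems. *Math. Program.* 24.

Bhojanapalli, S., Neyshabur, B., Srebro, N., 2016. Global optimality of local search for low rank matrix recovery. *NeurIPS*.

Burer, S., Monteiro, R.D.C., 2003. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Program.* 95.

Cai, T.T., Zhang, A., 2015. ROP: Matrix recovery via rank-one projections. *Ann. Statist.* 43.

Candès, E.J., Plan, Y., 2011. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inform. Theory* 57.

Charisopoulos, V., Chen, Y., Davis, D., Díaz, M., Ding, L., Drusvyatskiy, D., 2021. Low-rank matrix recovery with composite optimization: good conditioning and rapid convergence. *Found. Comput. Math.* 21.

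Fattahi, S., Sojoudi, S., 2020. Exact guarantees on the absence of spurious local minima for non-negative rank-1 robust principal component analysis. *J. Mach. Learn. Res.* 21.

Foucart, S., 2023. The sparsity of LASSO-type minimizers. *Appl. Comput. Harmon. Anal.* 62.

Ge, R., Jin, C., Zheng, Y., 2017. No spurious local minima in nonconvex low rank problems: a unified geometric analysis. *ICML*.

Ha, W., Liu, H., Barber, R.F., 2020. An equivalence between critical points for rank constraints versus low-rank factorizations. *SIAM J. Optim.* 30.

Josz, C., Lai, L., 2022. Nonsmooth rank-one matrix factorization landscape. *Optim. Lett.* 16.

Journée, M., Bach, F., Absil, P.-A., Sepulchre, R., 2010. Low-rank optimization on the cone of positive semidefinite matrices. *SIAM J. Optim.* 20.

Lee, J.D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M.I., Recht, B., 2019. First-order methods almost always avoid strict saddle points. *Math. Program.* 176.

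Li, X., Zhu, Z., So, A.M.-C., Vidal, R., 2020. Nonconvex robust low-rank matrix recovery. *SIAM J. Optim.* 30.

Liu, H., Barber, R.F., 2020. Between hard and soft thresholding: optimal iterative thresholding algorithms. *Inf. Inference* 9.

Ma, J., Fattahi, S., 2023a. Global convergence of sub-gradient method for robust matrix recovery: small initialization, noisy measurements, and over-parameterization. *J. Mach. Learn. Res.* 24.

Ma, J., Fattahi, S., 2023b. Can learning be explained by local optimality in robust low-rank matrix recovery? arXiv:2302.10963.

McRae, A.D., 2024. Low solution rank of the matrix LASSO under RIP with consequences for rank-constrained algorithms. arXiv:2404.12828.

McRae, A.D., 2025. Phase retrieval and matrix sensing via benign and overparametrized nonconvex optimization. arXiv:2505.02636.

McRae, A.D., 2026. Low-rank matrix recovery landscapes beyond RIP with application to rank-one measurements. arXiv:2609.06146.

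McRae, A.D., Zhang, R.Y., 2026. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381.

Owen, A.B., 2007. A robust hybrid of lasso and ridge regression. *Contemp. Math.* 443.

Plan, Y., Vershynin, R., 2014. Dimension reduction by random hyperplane tessellations. *Discrete Comput. Geom.* 51.

Recht, B., Fazel, M., Parrilo, P.A., 2010. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Rev.* 52.

She, Y., 2012. An iterative algorithm for fitting nonconvex penalized generalized linear models with grouped predictors. *Comput. Statist. Data Anal.* 56.

She, Y., Owen, A.B., 2011. Outlier detection using nonconvex penalized regression. *J. Amer. Statist. Assoc.* 106.

Stöger, D., Soltanolkotabi, M., 2021. Small random initialization is akin to spectral learning: optimization and generalization guarantees for overparameterized low-rank matrix reconstruction. *NeurIPS*.

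Zhang, R.Y., 2021. Sharp global guarantees for nonconvex low-rank matrix recovery in the overparameterized regime. arXiv:2104.10790.
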